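# On the complexity of primal-dual splitting with a matrix that changes at every iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** O'Connor and Vandenberghe identified the primal-dual hybrid gradient (PDHG) method with Douglas–Rachford splitting on a lifted problem. The identification depends on the matrix in the problem. We determine what is lost when this matrix changes in every round and only $r\ge2$ products with the current matrix or its transpose are allowed. Consider strongly convex-concave problems with condition number $1/\mu$ and a common solution, and let $q=\sqrt{1+\mu^2}-\mu$. The best dimension-free contraction factor per round of a deterministic method is $q^r$ if the problem is fixed. If the matrix changes arbitrarily, it lies between $q^{r-2}/(1+2\mu^2)$ and $q^{r-2}$, and equals the first value for $r=2$. Thus no deterministic method with the cost of PDHG has a better worst-case rate than the proximal gradient method. A third product reduces the number of rounds from order $1/\mu^2$ to order $1/\mu$. So does one random bit per round, if the data do not depend on the bits. For convex-concave problems on unit balls of high dimension, the deterministic minimax regret over $N$ rounds is of order $\sqrt N$ for $r=2$ and tends to $1/(r-2)$ for $r\ge3$.

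**Keywords** Douglas–Rachford splitting · primal-dual algorithms · time-varying optimization · lower complexity bounds

**Mathematics Subject Classification (2020)** 47H05 · 65K05 · 90C25 · 90C47 · 90C60

## 1 Introduction

The primal-dual hybrid gradient (PDHG) method [5, 6, 15] minimizes $f(x)+g(Ax)$, for closed convex $f$ and $g$, with two matrix-vector products per iteration. In online reconstruction [19] and in time-varying games [7, 22], the data are different in every iteration. One then has a sequence of problems

$$\text{minimize}\quad f_k(x)+g_k(A_kx),\qquad k=1,2,\ldots, \tag{1}$$

and the obvious adaptation of the method is

$$\begin{aligned} x^k&=\mathrm{prox}_{\tau f_k}(x^{k-1}-\tau A_k^Tz^{k-1})\\ z^k&=\mathrm{prox}_{\sigma g_k^*}(z^{k-1}+\sigma A_k(2x^k-x^{k-1})).\end{aligned} \tag{2}$$

O'Connor and Vandenberghe [13] proved that, for a fixed problem with $\sigma\tau\|A\|^2\le1$, PDHG is the Douglas–Rachford splitting (DRS) method [9] applied in a larger space. The DRS operator is nonexpansive in the Euclidean norm for all data, so one might expect (2) to be stable when the data change. However, the change of variables between the two methods involves $A$, and stability fails.

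To see this, take scalar variables, $f_k=g_k^*=0$, and $A_k=(-1)^{k+1}$. Every problem in the sequence has the primal-dual solution $(0,0)$. In the variables $(x/\sqrt\tau,z/\sqrt\sigma)$, the first two steps of (2) multiply the iterate by the square of

$$\begin{bmatrix}1&-a\\-a&2a^2-1\end{bmatrix},\qquad a=\sqrt{\sigma\tau}.$$

This symmetric matrix has an eigenvalue greater than one. Hence (2) diverges exponentially from almost every starting point, for every choice of step sizes.

This raises the question whether the fault lies with the iteration (2) or with every method of the same cost. We answer it by computing the price of a change of matrix. We allow arbitrary memory and arbitrary computations with $f_k$ and $g_k$. The only restriction is that round $k$ uses at most $r$ products with $A_k$ or $A_k^T$, and none with the other matrices.

Suppose that $\|A_k\|\le1$, that $f_k$ and $g_k^*$ are $\mu$-strongly convex, and that the problems have a common primal-dual solution. Define

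$$q=\sqrt{1+\mu^2}-\mu,\qquad \lambda=1+2\mu^2. \tag{3}$$

For a fixed problem, the best dimension-free contraction factor of a deterministic method is $q$ per product. Our main result is that, when the matrix changes, the best factor $\eta_r$ per round satisfies

$$\frac{q^{r-2}}{\lambda}\le\eta_r\le q^{r-2}\quad(r\ge3),\qquad\qquad \eta_2=\frac1\lambda . \tag{4}$$

Since $q=1-\mu+O(\mu^2)$, each change of matrix costs two products, up to a term of second order in $\mu$. Two products are the entire budget of PDHG. With this budget, order $1/\mu^2$ rounds are needed to gain a digit, and the proximal gradient method has exactly the optimal rate. With three products, order $1/\mu$ rounds suffice. The upper bound for $r\ge3$ comes from the lifting in [13]. The same bounds control the tracking error when the solutions move.

Section 2 fixes the notation and the class of methods, and Section 3 derives the upper bounds. Section 4 contains the lower bound. In Sections 5–7 we treat problems without strong convexity, matrices that change slowly, and a randomized method that escapes the lower bound.

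## 2 Background material

### 2.1 Optimality conditions

We omit the index $k$ when discussing a single round. The matrix $A$ is $m\times n$. We write $h=g^*$, $w=(x,z)$, and

$$L(x,z)=f(x)+z^TAx-h(z),\qquad S=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix}.$$

A *solution* is a saddle point of $L$, *i.e.*, a point that satisfies

$$0\in Sw+F(x)\times H(z),\qquad F=\partial f,\quad H=\partial h. \tag{5}$$

The data are *admissible* for $\mu\ge0$ if $\|A\|\le1$ and $f$, $h$ are closed, proper and $\mu$-strongly convex. Then $F$ and $H$ are maximal monotone and $\mu$-strongly monotone. For $t>0$ the resolvent $J_{tF}=(I+tF)^{-1}=\mathrm{prox}_{tf}$ is defined everywhere and has Lipschitz constant $1/(1+t\mu)$. If $\mu>0$, there is a unique solution $w^\star$. These facts can be found in [2].

The normalization is a matter of scaling. If $f$ is $\mu_f$-strongly convex, $\nabla g$ is $\beta$-Lipschitz continuous and $\|A\|\le\alpha$, then rescaling $x$, $z$ and $L$ gives admissible data with $\mu=\sqrt{\mu_f/\beta}/\alpha$. The constants in (3) satisfy

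$$1-q^2=2\mu q,\qquad \lambda=(q^2+q^{-2})/2. \tag{6}$$

### 2.2 Methods with $r$ products

A method is given a starting point $w^0$, the number of rounds $N$, and the parameters of the problem class. In round $k$ it receives complete descriptions of $f_k$ and $h_k$. It requests at most $r$ products with $A_k$ or $A_k^T$, one after the other, and outputs a point $w^k$. The method is *deterministic* if each request and each output is a function of the information received so far. We do not assume that these functions are linear or continuous.

For $\mu>0$, let $\eta_r$ be the infimum of the numbers $\eta$ with the following property. There is a constant $K$ such that, for all $N$, $m$ and $n$, some deterministic method with $r$ products guarantees

$$\|w^N-w^\star\|\le K\eta^N\|w^0-w^\star\|$$

for all starting points and all admissible sequences with a common solution $w^\star$.

We will also allow the solution $w_k^\star$ of round $k$ to move, subject to

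$$\|w_k^\star-w_{k-1}^\star\|\le\epsilon_k,\quad k=1,\ldots,N,\qquad w_0^\star=w^0. \tag{7}$$

A common solution corresponds to $\epsilon_2=\cdots=\epsilon_N=0$.

### 2.3 The lifted problem

Following [13], define

$$C=(I-AA^T)^{1/2},\qquad B=\begin{bmatrix}A&C\end{bmatrix},\qquad D=\begin{bmatrix}I\\0\end{bmatrix}.$$

Then $D^TD=I$, $BB^T=I$ and $BD=A$. For $u,v\in\mathbb R^{n+m}$ we call $(u,v)$

- an *$F$-pair* if $u=D\bar x$ and $-D^Tv\in F(\bar x)$ for some $\bar x$;
- an *$H$-pair* if $v=B^T\bar z$ and $Bu\in H(\bar z)$ for some $\bar z$.

Up to a sign, these pairs form the graphs of the two operators to which DRS is applied in [13]. Define

$$\gamma_F(u,v)=-u^Tv-\mu\|u\|^2,\qquad \gamma_H(u,v)=u^Tv-\mu\|v\|^2. \tag{8}$$

By strong monotonicity, $\gamma_F$ is nonnegative at the difference of two $F$-pairs, and $\gamma_H$ is nonnegative at the difference of two $H$-pairs.

## 3 A Euclidean contraction from DRS

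The lifting is different in every round. We therefore enter the lifted space at the start of a round, take a number of splitting steps, and return at the end. The aim is to do this without computing $C$ and without losing a constant factor.

### 3.1 Inner steps

DRS with full relaxation, also known as Peaceman–Rachford splitting, passes back and forth between $v-u$ and $u+v$. To make use of strong monotonicity we work with $v-qu$ and $u+qv$.

Given $(x,z)$, define an *$F$-step* by

$$\bar x=J_{F/q}(x-A^Tz/q),\qquad p=\bar x-x,\qquad u=D\bar x,\qquad v=B^Tz+qDp. \tag{9}$$

Since $-D^Tv=-A^Tz-qp\in F(\bar x)$, this is an $F$-pair. It satisfies

$$v-qu=B^Tz-qDx,\qquad u+qv=D\big(x+(1+q^2)p\big)+qB^Tz. \tag{10}$$

Similarly, the *$H$-step*

$$\bar z=J_{H/q}(z+Ax/q),\qquad p=\bar z-z,\qquad u=Dx-qB^Tp,\qquad v=B^T\bar z \tag{11}$$

gives an $H$-pair, with

$$u+qv=Dx+qB^Tz,\qquad v-qu=B^T\big(z+(1+q^2)p\big)-qDx. \tag{12}$$

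The second vector in (10) has the form of the first vector in (12), and conversely. The two steps can therefore be alternated by adding $(1+q^2)p$ to $x$ or to $z$. As in [13], the matrix $C$ is not needed.

### 3.2 First and last steps

Let $r\ge3$. Put $\rho_1=\rho_{r-1}=1$, and $\rho_j=1+q^2$ for $1<j<r-1$. Starting at $(x,z)=w$, perform the following updates for $j=1,\ldots,r-1$:

$$\begin{aligned} p_j&=J_{F/q}(x-A^Tz/q)-x,& x&\leftarrow x+\rho_jp_j&&(j\text{ odd})\\ p_j&=J_{H/q}(z+Ax/q)-z,& z&\leftarrow z+\rho_jp_j&&(j\text{ even}).\end{aligned} \tag{13a}$$

Finish with the correction

$$z\leftarrow z+qAp_{r-1}\quad(r\text{ even}),\qquad x\leftarrow x-qA^Tp_{r-1}\quad(r\text{ odd}). \tag{13b}$$

We denote the result by $T(w)$. Its evaluation takes $r$ products. If $w$ is a solution, every $p_j$ is zero and $T(w)=w$.

Let $(u_j,v_j)$ be the pair (9) or (11) in step $j$, and let $\gamma_j$ be the value of $\gamma_F$ or $\gamma_H$ at this pair. For $j\le r-2$, use the values of $x$ and $z$ after step $j$ to define

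$$y_j=Dx+qB^Tz\quad(j\text{ odd}),\qquad y_j=B^Tz-qDx\quad(j\text{ even}).$$

We claim that

$$\|y_1\|^2=q^2\big(\|w\|^2-\|p_1\|^2\big)-2q\gamma_1, \tag{14a}$$

$$\|y_j\|^2=q^2\|y_{j-1}\|^2-2q(1+q^2)\gamma_j,\qquad 1<j<r-1, \tag{14b}$$

$$\|u_{r-1}\|^2+\|v_{r-1}\|^2=\|y_{r-2}\|^2-2q\gamma_{r-1}. \tag{14c}$$

For (14a), substitute

$$\|x\|^2-\|p_1\|^2=\|\bar x\|^2-2\bar x^Tp_1,\qquad -\gamma_1=z^TA\bar x+q\bar x^Tp_1+\mu\|\bar x\|^2.$$

By (6), the right-hand side becomes $\|\bar x\|^2+2qz^TA\bar x+q^2\|z\|^2=\|y_1\|^2$. For odd steps, (14b) and (14c) follow from (10) and the identities

$$\begin{aligned}\|u+qv\|^2&=q^2\|v-qu\|^2-2q(1+q^2)\gamma_F(u,v)\\ \|u\|^2+\|v\|^2&=\|v-qu\|^2-2q\gamma_F(u,v),\end{aligned}$$

which are also consequences of (6). Replacing $(u,v)$ by $(v,-u)$ and using (12) covers the even steps.

Finally, the correction (13b) was chosen so that $T(w)=(D^Tu_{r-1},Bv_{r-1})$. Therefore

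$$\|T(w)\|^2\le\|u_{r-1}\|^2+\|v_{r-1}\|^2. \tag{15}$$

### 3.3 Convergence results

All vectors in (14) and (15) are linear functions of $w,p_1,\ldots,p_{r-1}$, and the proof did not use how the $p_j$ were obtained. The same relations therefore hold for the difference of two runs with the same data. For such a difference every $\gamma_j$ is nonnegative. Combining the relations gives the first statement below.

**Theorem 1** *For $r\ge3$ and admissible data with $\mu\ge0$, the map $T$ defined by (13) fixes every solution and is $q^{r-2}$-Lipschitz continuous in the Euclidean norm. If $\mu>0$ and (7) holds, the iteration $w^k=T_k(w^{k-1})$ satisfies*

$$\|w^N-w_N^\star\|\le\sum_{k=1}^N\epsilon_k\,\big(q^{r-2}\big)^{N-k+1}. \tag{16}$$

The second statement follows from $\|w^k-w_k^\star\|\le q^{r-2}(\|w^{k-1}-w_{k-1}^\star\|+\epsilon_k)$. Note that the bound does not involve $\|A_k-A_{k-1}\|$.

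For $r=2$ and $\mu>0$ we use the proximal gradient method on the dual problem [17]:

$$x^k=\underset{x}{\operatorname{argmin}}\,\big(f_k(x)+x^TA_k^Tz^{k-1}\big),\qquad z^k=\mathrm{prox}_{2\mu h_k}(z^{k-1}+2\mu A_kx^k). \tag{17}$$

Suppose there is a common solution, and write $\xi=x^k-x^\star$ and $\zeta=z^{k-1}-z^\star$. Strong monotonicity gives $\zeta^TA_k\xi\le-\mu\|\xi\|^2$. Hence $\|\xi\|\le\|\zeta\|/\mu$ and $\|\zeta+2\mu A_k\xi\|\le\|\zeta\|$. The resolvent in (17) has Lipschitz constant $1/\lambda$, so $\|z^k-z^\star\|\le\|\zeta\|/\lambda$. This proves $\eta_2\le1/\lambda$ and completes the upper bounds in (4).

## 4 The lower bound

We refer to $X=\mathbb R^n\times\{0\}$ and $Z=\{0\}\times\mathbb R^m$ as the two *sides*. A product with $A$ or $A^T$ is equivalent to a product of $S$ with a vector in one side, which we call a *query*. We write $u\wedge v=uv^T-vu^T$. Any linear combination of matrices $u\wedge v$, with $u$ and $v$ in opposite sides, has the block form of $S$, and then $\|A\|=\|S\|$.

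### 4.1 Path matrices

Consider a finite sequence of orthonormal vectors $u_j$ that lie alternately in the two sides. Assign positive numbers $(a_j,b_j)$ to the edge between $u_j$ and $u_{j+1}$, and set $a_j=b_j=0$ if there is no such edge. Define

$$e_j=\sqrt{b_{j-1}+a_j},\qquad \varphi_j=\sqrt{a_jb_j},\qquad e=\sum_je_ju_j,\qquad P=\sum_j\frac{\varphi_j}{e_je_{j+1}}\,u_j\wedge u_{j+1}.$$

Then

$$\|P\|\le1,\qquad Pe=\sum_j\frac{\varphi_j-\varphi_{j-1}}{e_j}\,u_j. \tag{18}$$

The second formula is immediate. For the first, let $\xi$ and $\zeta$ have coordinates $\xi_j$ and $\zeta_j$ along the $u_j$. The Cauchy–Schwarz inequality gives

$$|\xi^TP\zeta|\le\sum_j\left(\frac{\sqrt{a_j}|\xi_j|}{e_j}\frac{\sqrt{b_j}|\zeta_{j+1}|}{e_{j+1}}+\frac{\sqrt{b_j}|\xi_{j+1}|}{e_{j+1}}\frac{\sqrt{a_j}|\zeta_j|}{e_j}\right)\le\|\xi\|\|\zeta\|.$$

For $\mu>0$ and $r\ge2$ we now construct weights for a path $u_1,\ldots,u_{r+1}$ such that

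$$\varphi_j=\mu\sum_{i>j}e_i^2\quad(1\le j\le r),\qquad \sum_{j\text{ odd}}e_j^2=\lambda,\qquad \sum_{j\text{ even}}e_j^2=1, \tag{19a}$$

$$e_r=q^{r-2},\qquad e_{r+1}=q^{r-2}/\sqrt\lambda. \tag{19b}$$

For $r=2$, take

$$(a_1,b_1)=\Big(\lambda-\frac1\lambda,\ \frac{1+\mu^2}{\lambda}\Big),\qquad (a_2,b_2)=\Big(\frac{\mu^2}{\lambda},\ \frac1\lambda\Big).$$

Then $(e_1^2,e_2^2,e_3^2)=(\lambda-1/\lambda,\,1,\,1/\lambda)$. Since $\lambda^2-1=4\mu^2(1+\mu^2)$, we have $\varphi_1=\mu(1+1/\lambda)$ and $\varphi_2=\mu/\lambda$, as required.

To pass from $r$ to $r+1$, multiply all weights by $q^2$ and add an edge in front, with weights

$$a=\lambda-q^2=\frac{1-q^4}{2q^2},\qquad b=1-q^2\lambda=\frac{1-q^4}{2}.$$

The odd and even sums become $a+q^2=\lambda$ and $b+q^2\lambda=1$. For the added edge,

$$\sqrt{ab}=\mu(1+q^2)=\mu(\lambda+1-a),$$

which is the first condition in (19a). For the other edges, both sides of that condition are multiplied by $q^2$. The last two $e_j$ are multiplied by $q$. This proves (19).

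By (18) and (19a), the vector $(\mu I+P)e$ is a multiple of $u_1$.

### 4.2 Deferring the choice of the path

Fix a deterministic method. We may assume that it makes exactly $r$ queries in each round. Let $o_X\in X$ and $o_Z\in Z$ be the first coordinate vectors of the two sides.

A *new vector* is a unit vector in a prescribed side that is orthogonal to $o_X$ and $o_Z$, to all new vectors chosen earlier, and to all queries and outputs so far. We will choose at most $r+1$ new vectors per round and two at the end. This is possible if

$$m,\,n\ \ge\ (2r+2)N+3. \tag{20}$$

In each round the matrix will have the form

$$S=S^0+\sum_{j\ge0}s_j\,u_j\wedge u_{j+1}, \tag{21}$$

with finitely many $u_j$ in alternating sides. Its ingredients are chosen in the following order.

1. When the first query arrives, let $u_0$ be the one of $o_X,o_Z$ that lies in the side opposite to the query. Specify $S^0$ and the numbers $s_j$.
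2. When query $i$ arrives, for $2\le i\le r$, choose a new vector as $u_{i-1}$.
3. The vectors $u_j$ with $j\ge r$ are combinations of new vectors chosen after the output of the round.

With these rules, query $i$ is orthogonal to $u_j$ for every $j\ge i-1$. It is therefore annihilated by the terms of (21) with $j\ge i-1$. The remaining terms involve only $u_0,\ldots,u_{i-1}$, which have been chosen. Hence every query can be answered when it arrives, and the answer is correct for the final matrix. Since the method is deterministic, it makes the same queries and outputs when it is run on the completed sequence of problems.

### 4.3 Linear convergence

Let $\mu>0$ and $\eta=q^{r-2}/\lambda$. In every round we take

$$f(x)=\frac\mu2\|x\|^2+\delta_{\{M\}}(x_1),\qquad h(z)=\frac\mu2\|z\|^2+\delta_{\{M\}}(z_1),$$

where $\delta_{\{M\}}$ is the indicator function of $\{M\}$ and $M$ is large. The starting point is $w^0=M(o_X+o_Z)$. If $w'$ is orthogonal to $o_X$ and $o_Z$, then $w^0+w'$ is the solution if and only if

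$$\mu w'+S(w^0+w')\in\operatorname{span}\{o_X,o_Z\}. \tag{22}$$

At the start of round $k$ we maintain a representation

$$w_{k-1}^\star=w^0+s+\frac{E_{k-1}}{\sqrt2}(d_X+d_Z). \tag{23}$$

Here $s$ is a known combination of new vectors that have already been chosen. The unit vectors $d_X\in X$ and $d_Z\in Z$ will be combinations of new vectors that have not yet been chosen. Initially $s=0$ and $E_0=0$.

*The solution of round $k$.* Put $t=(E_{k-1}+\epsilon_k)/\sqrt2$ and

$$w_k^\star=w^0+w',\qquad w'=s+t(d_X+d_Z).$$

Then (7) holds with equality. When the first query arrives, choose a new vector $v$ in the side of $u_0$. With $e$ and $P$ given by the path in (19), require that

$$d_X+d_Z=\sqrt{1-1/\lambda}\;v+e/\sqrt\lambda. \tag{24}$$

By (19a), the component of the right-hand side in each side has norm one.

*The matrix of round $k$.* The vectors $u_1,\ldots,u_{r+1}$ are orthogonal to $s$ and $v$. Therefore

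$$c=(\mu I+P)w'=\mu s+\mu t\sqrt{1-1/\lambda}\;v+\beta u_1$$

for a known scalar $\beta$. Let $c_X$ and $c_Z$ be the components of $c$ in the two sides, and define

$$S_k=P+\frac1M\big(o_Z\wedge c_X+o_X\wedge c_Z\big).$$

The term $\beta u_1$ contributes $(\beta/M)\,u_0\wedge u_1$. The rest of $c$ is known when the first query is answered. So $S_k$ has the form (21). Moreover, $S_kw^0=-c$ and $S_kw'-Pw'\in\operatorname{span}\{o_X,o_Z\}$. Hence (22) holds, and $w_k^\star$ is the solution of round $k$.

*Passing to the next round.* After the output, only $u_r$ and $u_{r+1}$ in (24) are undetermined. By (19b), their coefficients are $\sqrt\lambda\,\eta$ and $\eta$. Choose a new vector $v'$ in the side of $u_r$, and write

$$u_r=\sqrt{1-1/\lambda}\;v'+u'/\sqrt\lambda .$$

We take $u'$ and $u_{r+1}$, in the appropriate order, as the next $d_X$ and $d_Z$, and absorb all known terms in $s$. This restores (23), with

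$$E_k=\eta\,(E_{k-1}+\epsilon_k).$$

After round $N$, choose the last $d_X$ and $d_Z$ as new vectors. Substituting backwards defines all vectors in all rounds. They have the required norms and orthogonality, because the new vectors are orthonormal. The last $d_X$ and $d_Z$ are orthogonal to $w^N$, $w^0$ and $s$. Therefore $\|w^N-w_N^\star\|\ge E_N$.

*Normalization.* Since $\|w'\|\le\sum_i\epsilon_i$, we have

$$\|S_k\|\le1+\frac{2(1+\mu)}{M}\sum_{i=1}^N\epsilon_i .$$

Given $\alpha>1$, carry out the construction with $\alpha\mu$ in place of $\mu$, and with $M$ so large that $\|S_k\|\le\alpha$. Present the method with the functions and matrices divided by $\alpha$. These data are admissible for $\mu$ and have the same solutions. Since $E_N$ is continuous in $\mu$, we can let $\alpha$ decrease to one. We have shown the following.

**Theorem 2** *Let $\mu>0$, $r\ge2$ and $\epsilon_1,\ldots,\epsilon_N\ge0$, and assume (20). For every deterministic method with $r$ products,*

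$$\sup\|w^N-w_N^\star\|\ \ge\ \sum_{k=1}^N\epsilon_k\left(\frac{q^{r-2}}{1+2\mu^2}\right)^{N-k+1}, \tag{25}$$

*where the supremum is over starting points and admissible sequences that satisfy (7). This remains true if $f_k$ and $h_k$ are required to be independent of $k$.*

We note three consequences.

1. *Common solution.* Taking $\epsilon_2=\cdots=\epsilon_N=0$ gives $\eta_r\ge q^{r-2}/\lambda$. Together with §3.3, this proves (4).

2. *Fixed problem.* Apply (16) and (25) with one round. The optimal relative error after $r\ge3$ products lies between $q^{r-2}/\lambda$ and $q^{r-2}$. The two-product overhead is now paid only once, and the optimal factor per product is exactly $q$. For two products this is $q^2=1-2\mu+O(\mu^2)$. The factor stated for relaxed PDHG in [13, equation (43)] is $1/(1+\mu)$.

3. *Tracking.* Suppose $\epsilon_k=\epsilon$ for all $k$. With two products, the lower bound (25) tends to $\epsilon/(2\mu^2)$ as $N\to\infty$. With three products, the error never exceeds $\epsilon q/(1-q)\le\epsilon/\mu$.

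### 4.4 Related work

The closest earlier result is due to Feng et al. [7]. For unconstrained periodic bilinear games, they show that the optimistic gradient and negative momentum methods can diverge, while the extragradient method converges. The first two methods use two products per round, and the third uses four. Theorem 2 and §5.3 show that the obstruction applies to every deterministic method with two products.

Kovalev et al. [8] prove that the square-root dependence on the condition number of a network is lost when the network varies in time. Madden, Becker and Dall'Anese [10] give tracking bounds for gradient methods. These papers use different oracles and do not count products with $A$ and $A^T$ separately.

For a fixed matrix, lower bounds of the correct order are proved in [14, 21]. The factor $q$ is classical for linear equations with coefficient $\mu I+S$ [20]. Tridiagonal examples and the deferred choice of a basis are standard tools [12]. What is added in §4.3 is a construction that makes the loss of two products recur in every round while the solution stays the same.

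On the algorithmic side, the lifting and the elimination of $C$ are from [13]. Improving Peaceman–Rachford splitting by shifting strong convexity and smoothness between the two terms is studied in [4], and our inner steps are of this kind. Starting an over-relaxation method with an unrelaxed step is an old device for linear equations [16]. For $r=3$ and $\mu=0$, (13) is a block-decomposition step of the type analyzed by Monteiro and Svaiter [11], and we do not claim that case of the algorithm as new.

## 5 Problems without strong convexity

In this section $\mu=0$, so $q=1$. In §§5.1–5.3 we take $w^0=0$ and assume that the domains of all $f_k$ and $h_k$ lie in the Euclidean unit balls. The *regret* of the outputs $(x^k,z^k)$ is

$$R_N=\sup_{x,z}\ \sum_{k=1}^N\big(L_k(x^k,z)-L_k(x,z^k)\big).$$

The supremum is over the points common to all domains, which we assume exist. For a fixed problem, $R_N/N$ bounds the duality gap of the averaged outputs. The $O(1/N)$ rate of PDHG in [5] is proved by showing that $R_N$ is bounded.

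### 5.1 Upper bounds

Let $r\ge3$ and fix a reference point $w^\circ=(x^\circ,z^\circ)$ in the domains. Apply (14) and (15) to the difference between a run of (13) and the constant run with value $w^\circ$ and all $p_j=0$. The subgradient inequality gives

$$\begin{aligned}\gamma_j&=(\bar x_j-x^\circ)^T(A^Tz^\circ-D^Tv_j)\ \ge\ L(\bar x_j,z^\circ)-L(x^\circ,z^\circ)&&(j\text{ odd})\\ \gamma_j&=(\bar z_j-z^\circ)^T(Bu_j-Ax^\circ)\ \ge\ L(x^\circ,z^\circ)-L(x^\circ,\bar z_j)&&(j\text{ even}),\end{aligned}$$

where $\bar x_j$ and $\bar z_j$ are the values of the resolvents. Adding the relations (14) and (15) shows that

$$2\sum_{j=1}^{r-1}\rho_j\gamma_j\le\|w-w^\circ\|^2-\|T(w)-w^\circ\|^2.$$

The weights $\rho_j$ are $1,2,\ldots,2,1$. They sum to $r-2$ over the odd indices and also over the even indices. Let $\hat x$ and $\hat z$ be the averages of the $\bar x_j$ and the $\bar z_j$ with these weights. By convexity,

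$$L(\hat x,z^\circ)-L(x^\circ,\hat z)\le\frac{\|w-w^\circ\|^2-\|T(w)-w^\circ\|^2}{2(r-2)}. \tag{26}$$

In each round we output $(\hat x,\hat z)$ and keep $T(w)$ as the state for the next round. Since $\|w^\circ\|^2\le2$, summing (26) gives $R_N\le1/(r-2)$.

For $r=2$ we use a proximal form of the online gradient method [23]. Starting at $y^0=0$, let

$$w^k=J_{t(F_k\times H_k)}(y^{k-1}),\qquad y^k=w^k-tS_kw^k.$$

The vector $(y^{k-1}-y^k)/t$ belongs to the right-hand side of (5) at $w^k$. Hence the $k$th term of the regret is at most

$$\frac1t(y^{k-1}-y^k)^T(w^k-w^\circ)\le\frac{\|y^{k-1}-w^\circ\|^2-\|y^k-w^\circ\|^2+\|y^k-w^k\|^2}{2t}.$$

Since $\|y^k-w^k\|^2\le2t^2$, the choice $t=1/\sqrt N$ gives $R_N\le2\sqrt N$.

### 5.2 Lower bound

Let $r\ge2$, and define

$$\varphi=\frac1{(r-2)N+4\sqrt N},\qquad \theta^2=\varphi\sqrt N .$$

Let $f$ and $h$ be the indicator functions of the vectors in the unit balls whose first coordinate equals $\theta$. We may assume that the outputs lie in these sets, since otherwise the regret is infinite. The $k$th term of the regret at $w^\circ$ is then $(w^k)^TS_kw^\circ$.

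We use §4.2 with $S^0=0$ and a path $u_0,\ldots,u_r$. The first edge has weights $(\theta^2,\varphi^2/\theta^2)$, the last edge has weights $(\varphi^2/\theta^2,\theta^2)$, and the other $r-2$ edges have weights $(\varphi,\varphi)$. Thus $e_0=e_r=\theta$, and $\varphi_j=\varphi$ on every edge.

Two new vectors $d_X\in X$ and $d_Z\in Z$ are chosen after round $N$. In every round, $u_r$ is the one that lies in the appropriate side. With $u_j^k$ denoting the path of round $k$, take

$$w^\circ=\theta(o_X+o_Z+d_X+d_Z)+\sum_{k=1}^N\sum_{j=1}^{r-1}e_ju_j^k .$$

This point lies in the domains, because its squared norm in each side is at most

$$2\theta^2+N\big((r-2)\varphi+2\varphi^2/\theta^2\big)=1.$$

By (18), $S_kw^\circ=(\varphi/\theta)(u_0^k-u_r^k)$. The output $w^k$ has coordinate $\theta$ along $u_0^k$ and is orthogonal to $u_r^k$. Each round therefore contributes exactly $\varphi$ to the regret. Together with §5.1, this gives the following result.

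**Theorem 3** *Let $\mu=0$, let the domains lie in the unit balls, and assume (20). The smallest worst-case regret $R_N^\star$ of a deterministic method with $r$ products satisfies*

$$\frac{\sqrt N}{4}\le R_N^\star\le2\sqrt N\quad(r=2),\qquad \frac1{r-2+4/\sqrt N}\le R_N^\star\le\frac1{r-2}\quad(r\ge3).$$

### 5.3 Problems with a common solution

With two products, even a common solution does not allow a deterministic method to make progress. Use the functions of §5.2 with $\theta=1/\sqrt2$, and the matrices

$$S_k=\theta\,(u_0\wedge u_1+u_1\wedge u_2)=\theta\,(u_0-u_2)\wedge u_1,$$

where again $u_2\in\{d_X,d_Z\}$. They have norm one and annihilate $w^\star=\theta(o_X+o_Z+d_X+d_Z)$. This point is therefore a common solution.

In $w^\star$, replace the one of $d_X,d_Z$ that differs from $u_2$ by $u_1$. This gives a point $w^\circ$ in the domains with $(w^k)^TS_kw^\circ=\theta^3$. Thus, under (20), *every one of the $N$ outputs has a duality gap of at least $1/\sqrt8$ for the problem of its own round.*

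With three products, the squared gaps are summable. For $r=3$, the second block of $u_2$ in (11) is $-C^Tp_2$. Retaining this term in (15) gives

$$\|T(w)-w^\star\|^2\le\|w-w^\star\|^2-\|p_1\|^2-(1-\|A\|^2)\|p_2\|^2 .$$

Apply the method to the data multiplied by $1/2$. The states are then bounded, and the increments $T(w)-w=(p_1-A^Tp_2,\,p_2)$ are square summable. By (26), each gap is at most an absolute constant times the norm of the increment. The sum of the squared gaps is therefore bounded by an absolute constant.

### 5.4 The step size condition

For $r=3$, applying (13) to the data multiplied by $\tau$ gives

$$\begin{aligned}\bar x^k&=\mathrm{prox}_{\tau f_k}(x^{k-1}-\tau A_k^Tz^{k-1})\\ z^k&=\mathrm{prox}_{\tau h_k}(z^{k-1}+\tau A_k\bar x^k)\\ x^k&=\bar x^k-\tau A_k^T(z^k-z^{k-1}).\end{aligned} \tag{27}$$

For fixed data, this is PDHG with the roles of the two variables exchanged. It then converges for $\tau^2\|A\|^2<4/3$ if a solution exists [1].

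For changing matrices, the sharp threshold for stability is $\tau\sup_k\|A_k\|\le1$, which is the condition under which the lifting exists. Sufficiency follows from Theorem 1. For necessity, take scalar variables and $f=h=0$. With $a=\tau A$, the iteration matrix is

$$W(a)=\begin{bmatrix}1-a^2&-a(1-a^2)\\a&1-a^2\end{bmatrix}.$$

If $a>1$, its first column has norm greater than one. Some rotation $U$ then makes $(1,0)$ an eigenvector of $UW(a)$ with eigenvalue greater than one. As $l\to\infty$, the matrix $W(\psi/l)^l$ tends to the rotation by $\psi$. Hence $W(\psi/l)^lW(a)$ has spectral radius greater than one for suitable $\psi$ and large $l$. This is an unstable periodic sequence with $\tau\sup_k|A_k|=a$.

## 6 Slowly changing matrices

We return to admissible data with $0<\mu\le1$ and a common solution. Assume in addition that

$$\|A_{k+1}-A_k\|\le\delta,$$

where $0<\delta\le2$. Define $\eta_2(\delta)$ as in §2.2 for this smaller class.

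The class contains the fixed problems, so $\eta_2(\delta)\ge q^2\ge e^{-2\mu}$. It also contains the sequences with $\|A_k\|\le\delta/2$. Rescaling Theorem 2 gives $\eta_2(\delta)\ge1/(1+8\mu^2/\delta^2)$.

For an upper bound, replace $A_k$ by $A_{k+1}$ in the last line of (27). That product can then be merged with the first product of the next round. This gives the two-product iteration

$$\begin{aligned}x^k&=\mathrm{prox}_{\tau f_k}\big(x^{k-1}-\tau A_k^T(2z^{k-1}-z^{k-2})\big)\\ z^k&=\mathrm{prox}_{\tau h_k}(z^{k-1}+\tau A_kx^k),\end{aligned} \tag{28}$$

with $z^{-1}=z^0$. We choose $\tau=\frac12\min\{1,\mu/\delta^2\}$.

In the following calculation, $x^k$ and $z^k$ denote deviations from the solution. Let

$$p^k=z^k-z^{k-1},\qquad \xi^k=x^k-\tau A_{k+1}^Tp^k,\qquad V_k=\|\xi^k\|^2+\|z^k\|^2,$$

with $A_{N+1}=A_N$. Strong monotonicity gives

$$\begin{aligned}(\xi^{k-1}-x^k-\tau A_k^Tz^{k-1})^Tx^k&\ge\tau\mu\|x^k\|^2\\ (\tau A_kx^k-p^k)^Tz^k&\ge\tau\mu\|z^k\|^2.\end{aligned}$$

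Adding twice these inequalities, completing squares and dropping the term $\|\xi^{k-1}-x^k\|^2$, we obtain

$$(1+2\tau\mu)\|w^k\|^2+\|p^k\|^2-2\tau(p^k)^TA_kx^k\le V_{k-1}.$$

On the other hand, $V_k\le\|w^k\|^2-2\tau(p^k)^TA_{k+1}x^k+\tau^2\|p^k\|^2$. Therefore

$$\begin{aligned}V_{k-1}-V_k&\ge2\tau\mu\|w^k\|^2+(1-\tau^2)\|p^k\|^2-2\tau\delta\|x^k\|\|p^k\|\\&\ge\tau\mu\|w^k\|^2+\tfrac14\|p^k\|^2.\end{aligned}$$

The last step uses $2\tau\delta\|x^k\|\|p^k\|\le2\tau^2\delta^2\|x^k\|^2+\frac12\|p^k\|^2$ and the choice of $\tau$.

Since $V_k\le2\|w^k\|^2+\frac12\|p^k\|^2$, it follows that $(1+\tau\mu/2)V_k\le V_{k-1}$. Moreover, $\|w^k\|^2\le V_{k-1}/(\tau\mu)$ and $V_0=\|w^0\|^2$. Hence $\eta_2(\delta)\le(1+\tau\mu/2)^{-1/2}$. Using $\log(1+s)\ge4s/5$ for $0\le s\le1/4$, we can combine the bounds as follows.

**Theorem 4** *For $0<\mu\le1$ and $0<\delta\le2$,*

$$\frac1{10}\min\Big\{\mu,\frac{\mu^2}{\delta^2}\Big\}\ \le\ \log\frac1{\eta_2(\delta)}\ \le\ 8\min\Big\{\mu,\frac{\mu^2}{\delta^2}\Big\}.$$

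A deterministic method with two products can therefore retain the complexity of the fixed problem, up to a constant factor, if and only if $\delta=O(\sqrt\mu)$.

## 7 Random order of the products

The construction in §4.2 needs to know which side the method queries first. We now show that concealing this one bit is enough to recover the order $1/\mu$.

In each round, toss a fair coin and perform one of the two updates

$$\begin{aligned} p_x&=\mathrm{prox}_{f}(x-A^Tz)-x,& w^+&=w+\tfrac12\,(p_x,\ Ap_x),\\ p_z&=\mathrm{prox}_{h}(z+Ax)-z,& w^+&=w+\tfrac12\,(-A^Tp_z,\ p_z).\end{aligned} \tag{29}$$

Each takes two products and one proximal evaluation. The expected update is a damped step of Tseng's forward-backward-forward method [3, 18].

Let $p=(p_x,p_z)$ and $e=w-w^\star$. Since $-p-Sw\in(F\times H)(w+p)$, strong monotonicity gives $-(p+Se)^T(e+p)\ge\mu\|e+p\|^2$. By skew-symmetry of $S$, this is

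$$e^T(I-S)p\le-\|p\|^2-\mu\|e+p\|^2.$$

The update is $w^+=w+\frac12(I-S)\hat p$, where $\hat p$ equals $(p_x,0)$ or $(0,p_z)$. We have $\mathbb E\hat p=p/2$ and $\mathbb E\|(I-S)\hat p\|^2\le2\,\mathbb E\|\hat p\|^2=\|p\|^2$. Consequently,

$$\mathbb E\|w^+-w^\star\|^2\le\|e\|^2-\frac14\|p\|^2-\frac\mu2\|e+p\|^2\le\Big(1-\frac{\mu}{2+4\mu}\Big)\|e\|^2,$$

where the last inequality follows by maximizing over $p$. Iterating gives our last result.

**Theorem 5** *For every admissible sequence with $\mu>0$ and a common solution, chosen independently of the coin tosses, the method (29) satisfies*

$$\mathbb E\|w^N-w^\star\|^2\le\Big(1-\frac{\mu}{2+4\mu}\Big)^N\|w^0-w^\star\|^2 .$$

With two products per round, randomization thus reduces the number of rounds per digit from order $1/\mu^2$ to $O(1/\mu)$ as $\mu\to0$, uniformly in the dimension.

## 8 Conclusion

The equivalence in [13] shows that PDHG performs Douglas–Rachford steps in a space that depends on the matrix. For a fixed problem this dependence does not affect the convergence rate. When the matrix changes, the method has to leave one lifted space and enter the next. Algorithm (13) does so at a cost of two products. Theorems 2 and 3 show that, in high dimension, no deterministic method can reduce this cost, to first order in $\mu$ for the linear rate and in the limit $N\to\infty$ for the regret.

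We have not closed the gap of a factor $1+2\mu^2$ in (4) for $r\ge3$. Our lower bounds do not cover randomized methods, and we do not know whether a randomized method with two products can have bounded regret.
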